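\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\title{From sampled-data invariance to generator invariance of dictionaries in EDMD-based MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
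\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Stability guarantees for model predictive control (MPC) with extended dynamic mode decomposition (EDMD) have been based on dictionaries that are Koopman invariant for all constant controls at \emph{one} sampling period. The surrogate, however, is built from the Koopman \emph{generators}. We ask when these inherit the invariance, for analytic control-affine systems with an equilibrium and analytic dictionaries containing the constants and the state.
If the system is accessible at the equilibrium, we prove that they do whenever the sampling period is below a bound depending only on the state dimension, the dictionary size and the largest eigenfrequency of the linearization. For merely stabilizable systems, no such bound exists.
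If the linearization is controllable, we derive a threshold consisting of three terms, each of which is attained.
At this threshold, we exhibit a locally cost-controllable system, sampled at twice the Nyquist rate of its linearization, for which EDMD-based MPC fails for every horizon once sufficiently many data are used.

\section{Introduction}

\noindent
Extended dynamic mode decomposition (EDMD; \cite{WKR}) fits a matrix to the action of the Koopman operator, or of its generator, on a finite-dimensional space of observables, the dictionary. For control-affine systems the generators are the natural choice, because they depend affinely on the control and lead to a bi-linear surrogate~\cite{POR}. Model predictive control (MPC), on the other hand, sees the plant only at the sampling instants.
Bold, Gr\"une, Schaller and Worthmann~\cite{BGSW} analyze the combination of the two. They assume that the Koopman operators of all constant controls map the dictionary into itself at the sampling period~$\Delta t$ \cite[Assumption~3]{BGSW}. From there, they pass without further argument to invariance under the generators, on which their error bounds rest. This step is the subject of the present paper.

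Later work strengthened the stability statement, starting from error bounds that are assumed or obtained by kernel methods~\cite{SWSBM,MWPNG}. Invariant dictionaries have been studied for the generators~\cite{GP,KS} and for discrete-time systems~\cite{HC23}, but we know of no result that leads from the second notion to the first.
The closest work concerns other effects of sampling. The sampling theorem of~\cite{ZYMGY} recovers the generator of an autonomous system on a subspace that is already assumed to be invariant at all times. In~\cite{AJLMS}, linearizability by a change of coordinates is transferred from the sampled to the continuous-time system, but it has to hold for an open set of sampling periods.
For a single period, the obstruction is known from the problem of embedding a map into a flow~\cite{LLZ,Zhang}. A nonlinear term may perform a whole number of oscillations per sampling interval and leave no trace in the sampled map. Such \emph{weak resonances} are usually excluded by infinitely many arithmetic conditions. They can occur however small $\omega_1\Delta t>0$ is, where $\omega_1$ denotes the largest eigenfrequency of the linearization.

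We show that the control input makes these conditions unnecessary. All results concern analytic systems in~$\R^n$ with an equilibrium and analytic dictionaries of size~$M$ that contain the constants and the state.
First, for systems that are accessible at the equilibrium, the generators inherit the invariance if $7n^2M\omega_1\Delta t<\pi$. Neither the size nor the degree of the nonlinearities enters. The order $1/M$ is optimal, and accessibility cannot be replaced by cost controllability.
Second, for controllable linearizations it suffices that
\begin{equation}\label{eq:sharp}
\Theta\,\Delta t<2\pi,\qquad \Theta:=\omega_1+\max\{2\Omega,\ \Omega+2\omega_1,\ \omega_1+\omega_3+\omega_5+\cdots\},
\end{equation}
where $\omega_1\ge\omega_2\ge\cdots$ are the eigenfrequencies and $\Omega$ is a bandwidth of the dictionary. Each of the three terms is attained by a counterexample.
Third, one of these counterexamples shows that the invariance assumed in~\cite{BGSW} does not by itself make the surrogate consistent, and that the MPC closed loop may then fail.

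Section~\ref{sec:problem} introduces the two notions of invariance. Accessible systems are treated in Section~\ref{sec:access}, and Condition~\eqref{eq:sharp} is derived in Section~\ref{sec:sharp}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} concludes.

\noindent\textbf{Notation}: We write $[j:k]:=[j,k]\cap\mathbb{Z}$. Vector fields act on functions by $Y\varphi=\nabla\varphi^\top Y$, and $\ad_YZ=[Y,Z]=YZ-ZY$. The derivative along a constant vector~$v$ is~$\partial_v$. The \emph{leading term} of a nonzero power series at the origin is its nonzero homogeneous part of least degree, and this degree is its \emph{order}.

\section{Koopman-based surrogates and problem formulation}
\label{sec:problem}

\noindent
Consider the system
\begin{equation}\label{eq:plant}
\dot x=G_u(x):=g_0(x)+\sum\nolimits_{i=1}^m u_ig_i(x),\qquad g_0(0)=0,
\end{equation}
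with compact sets $\bX\subset\R^n$ and $\bU\subset\R^m$ that contain the origin in their interior. For $x\in\bX$ and constant $u\in\bU$, the solution is supposed to exist up to time~$\Delta t$, and its value there is denoted by $f(x,u)$. The dictionary~$\bV$ is spanned by the linearly independent components of
\[
\Psi=(1,x_1,\ldots,x_n,\psi_{n+2},\ldots,\psi_M)^\top .
\]
\emph{Throughout, $g_0,\ldots,g_m$ and $\Psi$ are real analytic on~$\R^n$.} The hypothesis of~\cite{BGSW} reads as follows.

\begin{assumption}[Sampled-data invariance]\label{ass:inv}
For each $u\in\bU$, there is $K(u)\in\R^{M\times M}$ such that $\Psi(f(x,u))=K(u)\Psi(x)$ for all $x\in\bX$.
\end{assumption}

Given data points $x^1,\ldots,x^d\in\bX$, EDMD computes a minimizer $L_d^u$ of
$\sum_j\|L\Psi(x^j)-(G_u\Psi)(x^j)\|^2$
for $u=0$ and for the $m$ unit vectors, and extends $L^u_d$ affinely in~$u$. With $P_x$ selecting the state components, the surrogate is
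\begin{equation}\label{eq:surrogate}
f_d(x,u):=P_xe^{\Delta tL_d^u}\Psi(x).
\end{equation}
The property that justifies this construction is a different one.

\begin{definition}\label{def:gen}
The dictionary is generator invariant if $g_i\bV\subset\bV$ for all $i\in[0:m]$.
\end{definition}

In that case, $G_u\Psi=L^u\Psi$ with $L^u$ affine in~$u$, and Assumption~\ref{ass:inv} holds with $K(u)=e^{\Delta tL^u}$. We seek conditions for the converse in terms of the linearization $A:=g_0'(0)$, $B:=(g_1(0),\ldots,g_m(0))$. Let $\omega_1\ge\omega_2\ge\cdots$ be the positive imaginary parts of the eigenvalues of~$A$, repeated according to algebraic multiplicity and followed by zeros.

In the proofs, and in the lemmas, we rescale time so that $\Delta t=1$. We regard $u$ as an additional state with $\dot u=0$. The extended system has the state $\xi=(x,u)$ and the linearization
$\hat A:=\left(\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right)$.
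Let $\calO:=\C[[x,u]]$ be the ring of formal power series and $\fm^k$ the ideal of series of order at least~$k$, so that $\fm^k=\calO$ for $k\le0$. The generator $\calL:=G_u(x)^\top\nabla_x$ preserves each~$\fm^k$. Composition with the extended flow defines operators~$\calK^t$, $t\in\R$, which equal $e^{t\calL}$ on each $\calO/\fm^k$.

Let $\calV\subset\calO$ consist of the combinations of the components of~$\Psi$ with coefficients in $\C[[u]]$. Under Assumption~\ref{ass:inv}, $K$ is analytic on an open ball $U_0\subset\bU$ around the origin, as one sees by evaluating at $M$ suitable points. Each $K(u)$ is invertible, since no nonzero element of~$\bV$ vanishes on the open set $f(\operatorname{int}\bX,u)$. Hence,
\begin{equation}\label{eq:KV}
\calK^j\calV=\calV\qquad\forall\,j\in\mathbb{Z}.
\end{equation}
We repeatedly use a property of the principal logarithm:
\begin{equation}\label{eq:log}
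\text{a matrix $S$ with spectrum in $\{|\operatorname{Im}\lambda|<\pi\}$ is a polynomial in $e^S$.}
\end{equation}

\begin{lemma}\label{lem:jets}
Let $k\in\mathbb{N}$ satisfy $k\omega_1<\pi$. Then every $\calK^1$-invariant subspace $\mathcal{U}\subset\calO$ satisfies $\calL\,\mathcal{U}\subset\mathcal{U}+\fm^{k+1}$.
\end{lemma}
\begin{proof}
The eigenvalues of $\calL$ on $\calO/\fm^{k+1}$ are sums of at most $k$ eigenvalues of~$\hat A$. Thus, \eqref{eq:log} applies.
\end{proof}

For $\omega_1>0$, this Nyquist argument controls only finitely many Taylor coefficients. The problem is to rule out aliasing in all the others.

\section{Generator invariance for accessible systems}
\label{sec:access}

\noindent
We first show that Assumption~\ref{ass:inv} forces $g_0,\ldots,g_m$ to satisfy differential equations of bounded order, whatever the sampling period.

Let $\fh$ be the Lie algebra of analytic vector fields $Y$ with $Y\bV\subset\bV$. The components of such a field belong to~$\bV$. Therefore, $\dim\fh\le nM$, and a field that has this property near the origin extends uniquely to an element of~$\fh$. In general, we identify an analytic field near the origin with its extension to~$\R^n$ if there is one. For $u\in U_0$, $c\in\R^m$ and an analytic field $G$ on~$\R^n$, we set, near the origin,
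\[
\Gamma_uG:=(D_xf(\cdot,u))^{-1}\,G\circ f(\cdot,u),\qquad
Y_{u,c}:=(D_xf(\cdot,u))^{-1}\,\partial_cf(\cdot,u),
\]
where $\partial_c:=c^\top\nabla_u$. These objects stem from discrete-time controllability theory~\cite{JS}. The pullback $\Gamma_u$ is injective, preserves brackets and satisfies
\begin{equation}\label{eq:dGamma}
\partial_c(\Gamma_uG)=[Y_{u,c},\Gamma_uG].
\end{equation}
Under Assumption~\ref{ass:inv}, we have $Y_{u,c}\Psi=K^{-1}(\partial_cK)\Psi$, and $Y\Psi=C\Psi$ implies $(\Gamma_uY)\Psi=K^{-1}CK\Psi$. Thus, $Y_{u,c}\in\fh$ and $\Gamma_u\fh=\fh$. Let $\fg$ be the smallest subspace of~$\fh$ that contains all $Y_{u,c}$ and is invariant under all~$\Gamma_u$, and let
\[
\calM_k:=\operatorname{span}\{\ad_{Y_1}\cdots\ad_{Y_j}g_i:\ j\in[0:k],\ Y_1,\ldots,Y_j\in\fg,\ i\in[0:m]\}.
\]

\begin{proposition}\label{prop:finite}
Let Assumption~\ref{ass:inv} hold for some $\Delta t>0$ and set $a:=6nM-3$. Then $\fg$ is a Lie algebra, and it has a basis whose elements~$Y$ satisfy
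\begin{equation}\label{eq:nil}
\ad_Y^a\calM_k\subset\calM_{k+a-1}\qquad\forall\,k\in\mathbb{N}_0.
\end{equation}
Moreover, $\calM:=\bigcup_k\calM_k$ is finite dimensional and invariant under all $\Gamma_u$, $u\in U_0$.
\end{proposition}
\begin{proof}
Since $\fg$ is finite dimensional, $\Gamma_u\fg=\fg$ holds and $\fg$ contains the $u$-derivatives of~$Y_{u,c}$. By~\eqref{eq:dGamma}, $[Y_{u,c},\fg]\subset\fg$. The same then holds for $\Gamma Y_{u,c}$, where $\Gamma$ is any product of pullbacks. These fields span~$\fg$, which is therefore a Lie algebra. In particular, reordering the factors in $\ad_{Y_1}\cdots\ad_{Y_j}g_i$ changes this field by an element of~$\calM_{j-1}$.

Write $Y=Y_{u,c}$ and $g^c=\sum_{i=1}^mc_ig_i$. A vector field is invariant under its own flow, i.e., $\Gamma_uG_u=G_u$. Applying $\partial_c$ gives
\begin{equation}\label{eq:first}
\Gamma_ug^c=g^c-[Y,G_u].
\end{equation}
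By control affinity, $g^c$ does not depend on~$u$. A second differentiation thus yields
\[
\ad_Y^2G_u=[\partial_cY,G_u]+2[Y,g^c]\in\calM_1 .
\]
Differentiating this inclusion with respect to~$u_i$ and reordering, we obtain
\[
\ad_Y^2g_i+2\ad_{\partial Y/\partial u_i}\ad_YG_u\in\calM_1 .
\]
Applying $\ad_Y$ and using $\ad_Y^2G_u\in\calM_1$ shows $\ad_Y^3g_i\in\calM_2$ for $i\in[1:m]$. Since $G_u,g_1,\ldots,g_m$ span $\calM_0$, reordering gives
\begin{equation}\label{eq:cube}
\ad_Y^3\calM_k\subset\calM_{k+2}\qquad\forall\,k\in\mathbb{N}_0.
\end{equation}
Identity~\eqref{eq:first} can also be written as $g^c=\Gamma_u(g^c+[\Gamma_u^{-1}Y,G_u])$. The two forms show that $\Gamma_u$ is a bijection of~$\calM$ with $\Gamma_u^{\pm1}\calM_k\subset\calM_{k+1}$.

The span of the fields $\Gamma Y_{u,c}$, where $\Gamma$ has at most $l$ factors, grows strictly with~$l$ until it equals~$\fg$. Hence, $\fg$ has a basis of such fields with $l=nM-1$. For $b:=2l+1$, we have $a=3b$, and \eqref{eq:cube} implies
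\[
\ad_{\Gamma Y}^{a}\calM_k=\Gamma\ad_Y^{3b}\Gamma^{-1}\calM_k\subset\calM_{k+2b+2l}=\calM_{k+a-1}.
\]
Finally, a product of more than $(a-1)\dim\fg$ basis elements contains one of them at least $a$ times. By~\eqref{eq:nil}, the sequence $(\calM_k)$ becomes stationary.
\end{proof}

System~\eqref{eq:plant} is \emph{accessible at the origin} if the values at the origin of the Lie algebra generated by $g_0,\ldots,g_m$ fill~$\R^n$. We impose this on the continuous-time system only, without any bound on the length of the brackets. The proof uses Nagano's theorem~\cite{Nagano}: through each point, a Lie algebra of analytic vector fields has a locally unique analytic submanifold whose tangent spaces consist of the values of these fields.

\begin{theorem}[Accessible systems]\label{thm:access}
Let the analytic system~\eqref{eq:plant} be accessible at the origin and let Assumption~\ref{ass:inv} hold with
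\[
7n^2M\,\omega_1\Delta t<\pi.
\]
Then $\bV$ is generator invariant.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:jets} applies with $k:=7n^2M$, and we have $k>n(a-1)$ and $k-a\ge M$. We use the following observation twice. If $v_1,\ldots,v_{n'}$ is a basis of $\R^{n'}$, $n'\le n$, and $q\ne0$ is a homogeneous polynomial on $\R^{n'}$ of degree at least~$k$, then
\begin{equation}\label{eq:pigeon}
\partial_{v_j}^aq\ne0\quad\text{for some }j.
\end{equation}
Indeed, otherwise $q$ has degree at most $a-1$ in each of the associated coordinates.

\emph{Step 1: The values of $\fg$ at the origin span $\R^n$.}
Let $\calN$ be the integral manifold of~$\fg$ through the origin. The map $f(\cdot,0)$ fixes the origin and satisfies $\Gamma_0\fg=\fg$, so it preserves $\calN$ locally. The curve $s\mapsto f(x,su)$ is an integral curve of the time-varying field $\Gamma_{su}^{-1}Y_{su,u}\in\fg$. Hence, $f(x,u)\in\calN$ for all small $x\in\calN$ and small~$u$.

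Choose analytic coordinates $(y,z)$ centered at the origin with $\calN=\{z=0\}$, and write $G^\perp:=(Gz)|_{z=0}$ for the normal part of a field~$G$. We have just seen that the ideal generated by $z$ in~$\calO$ is $\calK^1$-invariant. By Lemma~\ref{lem:jets}, $g_0^\perp+\sum_iu_ig_i^\perp\in\fm^{k+1}$, so each $g_i^\perp$ has order at least~$k$.

Suppose that not all $g_i^\perp$ vanish, and let $o\ge k$ be the least order of their components. As $Y\in\fg$ is tangent to~$\calN$, we have $[Y,G]^\perp=Y(G^\perp)-C_Y(y)G^\perp$ with an analytic matrix~$C_Y$. Thus, the normal parts of the elements of $\calM_{a-1}$ have order at least $o-a+1$. On the other hand, the values at the origin of the basis from Proposition~\ref{prop:finite} span $T_0\calN$. By~\eqref{eq:pigeon}, some $(\ad_Y^ag_i)^\perp$ with $Y$ in this basis has order exactly $o-a$. This contradicts~\eqref{eq:nil}. Hence, all $g_i$ are tangent to~$\calN$, and accessibility gives $\dim\calN=n$.

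\emph{Step 2: Invariance.}
If $\varphi\in\bV$ has order $j\ge1$, then by Step~1 some $Y\varphi\in\bV$, $Y\in\fg$, has order $j-1$. Functions of different orders are linearly independent. So every nonzero element of~$\bV$ has order less than~$M$.

Apply Lemma~\ref{lem:jets} to~$\calV$ and compare the coefficients of $1,u_1,\ldots,u_m$. Taking real parts, we obtain real matrices $L_i$ such that
\[
\rho_i:=g_i\Psi-L_i\Psi,\qquad i\in[0:m],
\]
has order at least~$k$. Let $\mathcal{R}_j$ be spanned by the components of all $\rho_i$ and their derivatives along at most $j$ elements of~$\fg$, and let $\mathcal{R}_{-1}:=\{0\}$. Expanding the brackets and using $\fg\bV\subset\bV$ gives, componentwise,
\[
(\ad_{Y_1}\cdots\ad_{Y_j}g_i)\Psi-Y_1\cdots Y_j\rho_i\in\mathcal{R}_{j-1}+\bV .
\]
By~\eqref{eq:nil}, the components of $Y^a\rho_i$ therefore lie in $\mathcal{R}_{a-1}+\bV$ for each basis element~$Y$.

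Suppose that not all $\rho_i$ vanish, and let $o\ge k$ be the least order of their components. By~\eqref{eq:pigeon}, a component of some $Y^a\rho_i$ has order exactly $o-a$, whereas the elements of $\mathcal{R}_{a-1}$ have larger order. Then $\bV$ contains an element of order $o-a\ge M$, which is impossible. Hence, $\rho_i=0$ for all~$i$.
\end{proof}

\section{A sharp threshold for controllable linearizations}
\label{sec:sharp}

\noindent
Theorem~\ref{thm:access} bounds the degree at which aliasing can occur. To obtain the best constant, we bound its frequency instead.

Let $\bV_\downarrow$ be the complex span of the leading terms of the nonzero elements of~$\bV$, i.e., the least space of de Boor and Ron~\cite{dBR}. Choose complex coordinates $z$ in which $A$ has Jordan form with diagonal $\lambda_1,\ldots,\lambda_n$. We define the \emph{bandwidth} of the dictionary by
\[
\Omega:=\max\Big\{\big|\operatorname{Im}\textstyle\sum_j\beta_j\lambda_j\big|:\ z^\beta\text{ occurs in an element of }\bV_\downarrow\Big\}.
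\]
The monomials with a given value of $\sum_j\beta_j\lambda_j$ span a generalized eigenspace of $\Lambda_0:=(Ax)^\top\nabla_x$, so $\Omega$ does not depend on the choice of~$z$. We always have $\Omega\ge\omega_1$, and $\Omega\le p\,\omega_1$ holds if $\bV$ consists of polynomials of degree at most~$p$. We abbreviate $\sigma:=\omega_1+\omega_3+\omega_5+\cdots$.

Let $\calP=\bigoplus_k\calP_k$ denote the complex polynomials in $\xi=(x,u)$, graded by degree, and let $\Lambda:=(\hat A\xi)^\top\nabla_\xi$. A polynomial has \emph{weight}~$\nu$ if it lies in the generalized eigenspace of~$\Lambda$ for~$\nu$. The \emph{frequencies} of a polynomial are the imaginary parts of the weights of its nonzero components. If $h$ is a generalized eigenvector of~$\hat A$ for~$\alpha$, then $\partial_h$ lowers weights by~$\alpha$.

Control affinity enters through the formal vector fields $Z_{t,c}:=\calK^{-t}\partial_c\calK^t$, $c\in\R^m$, whose value at the origin is $v(t,c):=e^{t\hat A}(0,c)$. Since $[\partial_c,[\partial_c,\calL]]=0$ and $\partial_c\calV\subset\calV$, Relation~\eqref{eq:KV} gives
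\begin{equation}\label{eq:Z}
[Z_{j,c},[Z_{j,c},\calL]]=0\quad\text{and}\quad Z_{j,c}\calV\subset\calV\qquad\forall\,j\in\mathbb{N}_0.
\end{equation}
The next lemma explains why only every second eigenfrequency appears in~$\sigma$. The pattern of leading monomials in its proof is borrowed from the theory of the differential ideal generated by a square~\cite{Levi,BMS}.

\begin{lemma}\label{lem:odd}
Let $(A,B)$ be controllable and $2\omega_1<\pi$. Then the vectors $v(j,c)$, $j\in\mathbb{N}_0$, $c\in\R^m$, span $\C^{n+m}$. If $q\in\calP$ satisfies $\partial_v^2q=0$ for all of these vectors, then the frequencies of~$q$ lie in $[-\sigma,\sigma]$.
\end{lemma}
\begin{proof}
By~\eqref{eq:log}, the span is $\hat A$-invariant. It contains $(0,c)$ and thus all $(A^kBc,0)$, which proves the first claim.

For $c(s):=(s,s^2,\ldots,s^m)$, expand
\[
v(t,c(s))=\sum\nolimits_{\gamma=(\alpha,k,l)}e^{\alpha t}t^ks^l\,h_\gamma .
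\]
The sum is finite, $h_\gamma$ lies in the generalized eigenspace of $\hat A$ for~$\alpha$, and the $h_\gamma$ span $\C^{n+m}$. Squaring gives
\[
\partial^2_{v(t,c(s))}=\sum\nolimits_{\gamma=(\alpha,k,l)} e^{\alpha t}t^ks^l\Delta_\gamma,\qquad
\Delta_\gamma:=\sum\nolimits_{\gamma'+\gamma''=\gamma}\partial_{h_{\gamma'}}\partial_{h_{\gamma''}} .
\]
Here $|\operatorname{Im}\alpha|\le2\omega_1<\pi$, so the functions $e^{\alpha t}t^ks^l$ are linearly independent on $\mathbb{N}_0\times\R$. Hence, $\Delta_\gamma q=0$ for all~$\gamma$. Since $\Delta_\gamma$ lowers all weights by the same amount, we may assume that $q\ne0$ has a single weight~$\nu$.

Order the indices lexicographically by $(\operatorname{Im}\alpha,\operatorname{Re}\alpha,k,l)$. This order is compatible with addition. Let $\gamma_1<\cdots<\gamma_{n+m}$ be the indices with $h_\gamma\notin\operatorname{span}\{h_{\gamma'}:\gamma'>\gamma\}$. The $h_{\gamma_i}$ form a basis, and every $h_\gamma$ is a combination of the $h_{\gamma_i}$ with $\gamma_i\ge\gamma$. The first entries $\alpha_i$ of the $\gamma_i$ list the eigenvalues of~$\hat A$ by nondecreasing imaginary part. Put $\partial_i:=\partial_{h_{\gamma_i}}$.

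In $\Delta_{2\gamma_i}$, every summand except $\partial_i^2$ has an index larger than~$\gamma_i$. In $\Delta_{\gamma_i+\gamma_{i+1}}$, every summand except $2\partial_i\partial_{i+1}$ has one index larger than $\gamma_{i+1}$ or two indices larger than~$\gamma_i$. In the graded reverse lexicographic order with $\partial_1\succ\cdots\succ\partial_{n+m}$, the largest monomials of these two operators are therefore $\partial_i^2$ and $\partial_i\partial_{i+1}$.

Let $\partial^\beta$ be the smallest monomial with $(\partial^\beta q)(0)\ne0$. It is divisible by neither $\partial_i^2$ nor $\partial_i\partial_{i+1}$, for otherwise $\Delta_\gamma q=0$ would express $(\partial^\beta q)(0)$ through smaller monomials. Only polynomials of weight zero can have a nonzero constant term, so $\nu=\sum_i\beta_i\alpha_i$. This is a sum over distinct indices, no two of which are consecutive. Its imaginary part is at most~$\sigma$ and, by symmetry of the spectrum, at least~$-\sigma$.
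\end{proof}

Set $\calV^k:=\calV\cap\fm^k$. We identify $W_k:=\calV^k/\calV^{k+1}$ with a subspace of~$\calP_k$ and put $W:=\bigoplus_kW_k$. Since $\bV$ contains the constants and the state, $W_0=\calP_0$ and $W_1=\calP_1$.

\begin{lemma}\label{lem:W}
Let Assumption~\ref{ass:inv} hold, let $(A,B)$ be controllable, and let $2\omega_1<\pi$ and $\Omega<\pi$. Then $W$ is invariant under $\Lambda$ and all $\partial_v$, $v\in\C^{n+m}$, and the frequencies of its elements lie in $[-\Omega,\Omega]$.
\end{lemma}
\begin{proof}
Choose a basis of $\bV$ whose leading terms form a basis of~$\bV_\downarrow$. In a combination with coefficients in $\C[[u]]$, these terms cannot cancel. Thus, $W=\bV_\downarrow\otimes\C[u]$. By~\eqref{eq:Z}, $W$ is invariant under $\partial_{v(j,c)}$ and hence, by Lemma~\ref{lem:odd}, under all~$\partial_v$.
Assumption~\ref{ass:inv} with $u=0$ shows that $\bV_\downarrow$ is invariant under~$e^{\Lambda_0}$. Since $\Omega<\pi$, it is invariant under~$\Lambda_0$ by~\eqref{eq:log}. Therefore, $\Lambda=\Lambda_0+(Bu)^\top\nabla_x$ preserves~$W$. The second summand raises the degree in~$u$, so every eigenvalue of $\Lambda$ on~$W$ is an eigenvalue of $\Lambda_0$ on~$\bV_\downarrow$.
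\end{proof}

We can now prove the second main result.

\begin{theorem}[Controllable linearization]\label{thm:sharp}
Let the analytic system~\eqref{eq:plant} have a controllable linearization $(A,B)$ and let Assumption~\ref{ass:inv} hold with
\[
\big(\omega_1+\max\{2\Omega,\ \Omega+2\omega_1,\ \sigma\}\big)\Delta t<2\pi .
\]
Then $\bV$ is generator invariant.
\end{theorem}
\begin{proof}
Since $\Omega\ge\omega_1$, Lemmas~\ref{lem:odd} and~\ref{lem:W} apply. We show by induction on $r\ge1$ that
\begin{equation}\label{eq:ind}
\calL\calV^k\subset\calV+\fm^{k+r}\qquad\forall\,k\in\mathbb{Z}.
\end{equation}
This suffices. Indeed, for $\varphi\in\bV$, the function $g_i\varphi$ then agrees to every order with some element of~$\bV$, and orders are bounded in the finite-dimensional space $\bV+\R\,g_i\varphi$ of analytic functions. For $r=1$, \eqref{eq:ind} is the inclusion $\Lambda W\subset W$. Now suppose that it holds for some~$r$.

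\emph{Step 1: The defect.}
Call a linear operator $S$ on~$\calO$ \emph{tangent of degree}~$b$ if $S\fm^k\subset\fm^{k+b}$ and $S\calV^k\subset\calV+\fm^{k+b+r}$ for all~$k$. It induces maps $\bar S:\calP_k\to\calP_{k+b}$, which preserve $W$ and hence also act on $\calP/W$. It further induces maps
\[
\delta S:\ W_k\to(\calV+\fm^{k+b+r})/(\calV+\fm^{k+b+r+1})=\calP_{k+b+r}/W_{k+b+r},
\]
which vanish if $S\calV\subset\calV$. Let $S'$ be tangent of degree~$b'$. For $\varphi\in\calV^k$, split $S'\varphi$ into an element of $\calV^{k+b'}$ and one of $\fm^{k+b'+r}$. This shows that $SS'$ is tangent of degree $b+b'$ with
\begin{equation}\label{eq:leibniz}
\delta(SS')=\bar S\,\delta S'+\delta S\,\bar S'.
\end{equation}
By~\eqref{eq:ind}, $\calL$ is tangent of degree zero. Our task is to prove that $D:=\delta\calL$ vanishes.

The spaces $\calV^k+\fm^{k+r}$ are $\calL$-invariant, so $\calK^t$ is tangent of degree zero, too. By~\eqref{eq:leibniz}, $\frac{\mathrm{d}}{\mathrm{d}t}\delta\calK^t=\Lambda\,\delta\calK^t+De^{t\Lambda}$. Hence,
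\[
\delta\calK^t=e^{t\Lambda}T(t),\qquad T(t):=\int_0^te^{-s\Lambda}De^{s\Lambda}\,\mathrm{d}s .
\]
From~\eqref{eq:KV} we get $T(1)=0$, i.e., $\chi(\ad_\Lambda)D=0$ with $\chi(\zeta)=(1-e^{-\zeta})/\zeta$. The zeros of $\chi$ are the points $2\pi\ii l$, $l\in\mathbb{Z}\setminus\{0\}$, and they are simple. Consequently,
\begin{equation}\label{eq:Dl}
D=\sum_{l\ne0}D_l,\qquad[\Lambda,D_l]=2\pi\ii l\,D_l,\qquad T(t)=\sum_{l\neq0}\frac{1-e^{-2\pi\ii lt}}{2\pi\ii l}\,D_l,
\end{equation}
where the sums are finite on each~$W_k$. The map $D_l$ raises weights by $2\pi\ii l$.

\emph{Step 2: $D$ vanishes on $W_0\oplus W_1$.}
We have $D1=0$ because $\calL1=0$. The operator $Z_{t,c}$ is tangent of degree~$-1$ with $\bar Z_{t,c}=\partial_{v(t,c)}$. For $v=v(j,c)$, \eqref{eq:Z} and~\eqref{eq:leibniz} give $[\partial_v,[\partial_v,D]]=0$. For $p\in\calP_1$, this reduces to $\partial_v^2Dp=0$ in $\calP/W$.

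Let $p\in\calP_1$ have weight~$\lambda$. By~\eqref{eq:Dl}, $Dp$ has a representative~$q$ whose weights are of the form $\lambda+2\pi\ii l$, $l\ne0$. Its frequencies have modulus at least $2\pi-\omega_1$. Those of $\partial_v^2q\in W$ thus have modulus at least $2\pi-3\omega_1>\Omega$, and Lemma~\ref{lem:W} gives $\partial_v^2q=0$. Since $2\pi-\omega_1>\sigma$, Lemma~\ref{lem:odd} yields $q=0$.

\emph{Step 3: Each $D_l$ commutes with all $\partial_v$.}
Fix $c$ and omit it from the notation. Applying \eqref{eq:leibniz} to $\calK^{-t}\calK^t=I$ gives $\delta\calK^{-t}=-T(t)e^{-t\Lambda}$. Applying it to $Z_t$ then gives
\begin{equation}\label{eq:dZ}
\delta Z_t=[\partial_{v(t)},T(t)]=\sum_{l\ne0}\frac{1-e^{-2\pi\ii lt}}{2\pi\ii l}\,[\partial_{v(t)},D_l].
\end{equation}
By Step~2, $\delta Z_t$ vanishes on $W_1=\calP_1$. This means that the components $Z_t\xi_i$ lie in $\calV+\fm^{r+1}$ for all \emph{real}~$t$.

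Let $\mathcal{E}$ be the span of the fields $Z_t$, $t\in\R$, with components taken modulo~$\fm^{r+1}$. This space is finite dimensional. It is invariant under $\ad_\calL$ because $\frac{\mathrm{d}}{\mathrm{d}t}Z_t=-\ad_\calL Z_t$. Let $\bar Y$ be the leading term of an eigenvector of $\ad_\calL$ in~$\mathcal{E}$, and let $\kappa$ be the eigenvalue. Then $[\Lambda,\bar Y]=\kappa\bar Y$, and the components of $\bar Y$ lie in~$W$. So $\bar Y$ maps some linear form of some weight~$\lambda$ to a nonzero element of~$W$ of weight $\lambda+\kappa$. Hence, $|\operatorname{Im}\kappa|\le\Omega+\omega_1$.

The map $\delta$ is linear and vanishes on vector fields with components in~$\fm^{r+1}$. It follows that, on each~$W_k$, the function $t\mapsto\delta Z_t$ is an exponential polynomial whose exponents have imaginary parts in $I_0:=[-\Omega-\omega_1,\Omega+\omega_1]$. The same is true for $[\partial_{v(t)},D_l]$. For $e^{-2\pi\ii lt}[\partial_{v(t)},D_l]$, they lie in $I_l:=-2\pi l+[-\omega_1,\omega_1]$. Since $\Omega+2\omega_1<2\pi$, the intervals $I_l$, $l\in\mathbb{Z}$, are pairwise disjoint. Thus, \eqref{eq:dZ} forces $[\partial_{v(t)},D_l]=0$ for all $t$ and~$l$. The vectors $v(t,c)$ span $\C^{n+m}$, which proves the claim.

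\emph{Step 4: $D=0$.}
Suppose that $D_l\ne0$, and let $k$ be minimal with $D_lW_k\ne\{0\}$. Choose $p\in W_k$ of some weight~$\nu$ with $D_lp\ne0$, and represent $D_lp$ by $q\in\calP_{k+r}$ of weight $\nu+2\pi\ii l$. As $q$ is not constant, there is a generalized eigenvector $h$ of~$\hat A$, with eigenvalue~$\alpha$, such that $\partial_hq\ne0$. Step~3 and the minimality of~$k$ give $\partial_hq\in W$. By Lemma~\ref{lem:W}, both $\nu$ and $\nu+2\pi\ii l-\alpha$ have imaginary parts in $[-\Omega,\Omega]$. This implies $2\pi\le2\Omega+\omega_1$, a contradiction. Hence, \eqref{eq:ind} holds for $r+1$.
\end{proof}

EDMD is well known to be exact on invariant subspaces, cf.~\cite{HC21}. Below either threshold, there is therefore no estimation error at all.

\begin{corollary}\label{cor:exact}
Let the assumptions of Theorem~\ref{thm:access} or of Theorem~\ref{thm:sharp} hold, and let $d\ge M$ data points be drawn independently from a distribution with a density on~$\bX$. Then $f_d=f$ on $\bX\times\bU$ almost surely.
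\end{corollary}
\begin{proof}
The function $\det(\Psi(x^1),\ldots,\Psi(x^M))$ is analytic and not identically zero, so it is nonzero almost surely. Then the matrix $L^u$ with $G_u\Psi=L^u\Psi$ is the unique solution of the regression problem, and $e^{\Delta tL^u}=K(u)$.
\end{proof}

\section{Examples}
\label{sec:examples}

\noindent
In all examples, $\Delta t=1$, the control is a real scalar, and $\C$ is identified with~$\R^2$. The affine functions of the state form the \emph{affine dictionary}, for which $\Omega=\omega_1$. The mechanism is the identity
\begin{equation}\label{eq:alias}
\int_0^1e^{\mu(1-t)}e^{\nu t}\,\mathrm{d}t=0\qquad\text{if }\nu-\mu=2\pi\ii .
\end{equation}

\subsection{Accessibility cannot be dropped}

For $k\ge2$ and $\omega=2\pi/(k+1)$, consider, on $\R\times\C^2$,
\[
\dot y=-y+u,\qquad\dot z=(-1+\ii\omega)z,\qquad\dot w=(-k-\ii\omega)w+z^k .
\]
By~\eqref{eq:alias}, the term $z^k$ does not affect~$f$. Thus, $f$ is linear and $f(\cdot,0)$ is a contraction. In particular, the sampled system is cost controllable near the origin for quadratic costs, i.e., its optimal value functions are bounded by a multiple of~$\|x\|^2$, uniformly in the horizon. The affine dictionary satisfies Assumption~\ref{ass:inv}, but it is not generator invariant. Here, $n=5$ and $M=6$ are fixed, while $\omega_1\to0$ as $k\to\infty$.

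\subsection{Sharpness of the threshold}

\begin{proposition}\label{prop:sharp}
For each of the three terms in the maximum in~\eqref{eq:sharp}, there are an analytic system with controllable linearization and an analytic dictionary with the following properties: Assumption~\ref{ass:inv} holds, $\Theta\Delta t=2\pi$, only the chosen term attains the maximum, and the dictionary is not generator invariant.
\end{proposition}
\begin{proof}
\emph{The term $2\Omega$.} Let $k\ge3$, $\omega=2\pi/(2k+1)$ and $\zeta=e^{\ii\omega}$. Consider the controllable oscillator $\dot z=\ii\omega z+u$ with the dictionary spanned by the affine functions and
\[
E_j(z):=\exp(\zeta^jz+\bar\zeta^j\bar z),\qquad j\in[0:2k].
\]
Since $f(z,u)-\zeta z$ does not depend on~$z$, the function $E_j\circ f(\cdot,u)$ is a multiple of~$E_{j+1}$, where $E_{2k+1}=E_0$. So Assumption~\ref{ass:inv} holds. The discrete Fourier transform turns the $E_j$ into the series
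\[
\sum\nolimits_{b-b'\equiv l\ (\mathrm{mod}\ 2k+1)}\frac{z^b\bar z^{b'}}{b!\,b'!},\qquad l\in[-k:k].
\]
Their leading terms are multiples of $1,z,\ldots,z^k,\bar z,\ldots,\bar z^k$. Subtracting $1$, $z$ and $\bar z$ for $l=0,1,-1$ yields in addition $z\bar z$, $z^2\bar z$ and $z\bar z^2$. These $M=2k+4$ monomials span~$\bV_\downarrow$. Hence, $\Omega=k\omega$, $\sigma=\omega$ and $\Theta=(2k+1)\omega=2\pi$. The rotations of $E_0$ span an infinite-dimensional space, so no finite generator-invariant dictionary contains~$\bV$.

\emph{The term $\Omega+2\omega_1$.} With $\lambda=\frac1{10}+\frac\pi2\ii$ and $\mu=\frac3{10}-\frac\pi2\ii$, consider
\begin{equation}\label{eq:cubic}
\dot z=\lambda z+u,\qquad\dot w=\mu w+z^3+\tfrac25\bar z+\tfrac3\lambda z^2u .
\end{equation}
For constant~$u$, the variable $\eta=z+u/\lambda$ satisfies $\dot\eta=\lambda\eta$, and
\[
z^3+\tfrac3\lambda z^2u=\eta^3-3zu^2/\lambda^2-u^3/\lambda^3 .
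\]
Since $3\lambda-\mu=2\pi\ii$, the term $\eta^3$ does not affect~$f$. Thus, $f(\cdot,u)$ is affine. The affine dictionary satisfies Assumption~\ref{ass:inv}, but it is not generator invariant because $g_0$ is cubic. The linearization has the distinct eigenvalues $\lambda,\bar\lambda,\mu,\bar\mu$. Its modal coordinates $z$ and $w+2\bar z$ have the input gains $1$ and~$2$, so it is controllable. Finally, $\Omega=\sigma=\omega_1=\pi/2$ gives $\Theta=2\pi$.

\emph{The term $\sigma$.} Let $k\ge4$, $\omega=2\pi/(k+1)$, $\lambda_j=-j+\ii\omega$ for $j\in[1:2k-1]$, and $\mu=-k^2-\ii\omega$. Consider
\[
\dot z_j=\lambda_j(z_j+u),\qquad\dot w=\mu w+u+\det\big(z_{i+j-1}+u\big)_{i,j=1}^k .
\]
The control changes the matrix by a term of rank one, so the system is control affine. The linearization is diagonal with distinct eigenvalues and nonzero input gains, hence controllable. For constant~$u$, the determinant is proportional to $e^{(-k^2+\ii k\omega)t}$ along solutions. By~\eqref{eq:alias}, $f$ is linear, although $g_0$ has degree~$k$. There are $2k$ eigenfrequencies, all equal to~$\omega$. For the affine dictionary, we get $\Omega=\omega$, $\sigma=k\omega$ and $\Theta=2\pi$.
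\end{proof}

The first example has $n=2$ and $\omega_1\Delta t=2\pi/(M-3)$, so the order $1/M$ in Theorem~\ref{thm:access} is optimal. It also shows that changing the dictionary need not help. Append $\dot y=-y+u$, add $y$ to the dictionary, and use $(z,\,y+E_0(z)-1)$ as the state. Then Assumption~\ref{ass:inv} holds, but no finite generator-invariant dictionary contains the state.

\subsection{Failure of EDMD-based MPC}

We return to System~\eqref{eq:cubic}, whose linearization is sampled four times per oscillation. Let $\bX=[-1,1]^4$, $\bU=[-1,1]$ and $\ell(x,u)=\|x\|^2+u^2$. At each time, EDMD-based MPC with horizon~$N$ minimizes $\sum_{k=0}^{N-1}\ell(x(k),u(k))$ over $\bU^N$, where $x(0)$ is the measured state, subject to $x(k+1)=f_d(x(k),u(k))\in\bX$ for $k\in[0:N-1]$. It then applies $u(0)$ to the plant.

\begin{proposition}\label{prop:mpc}
System~\eqref{eq:cubic} with the affine dictionary satisfies Assumption~\ref{ass:inv}, and its sampled dynamics are cost controllable near the origin. Let the data points be independent and uniformly distributed on~$\bX$. Then, almost surely, $f_d$ converges to a model that is not stabilizable. Moreover, for every horizon~$N$ there are initial states arbitrarily close to the origin from which, almost surely for all sufficiently large~$d$, EDMD-based MPC reaches a state at which its optimization problem is infeasible.
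\end{proposition}
\begin{proof}
Assumption~\ref{ass:inv} was verified above. The eigenvalues of $e^A$ are distinct and different from~$1$, so the linearization of~$f$ is controllable. A linear feedback therefore stabilizes $f$ locally exponentially, which gives cost controllability.

By the law of large numbers, the regression converges almost surely to the $L^2(\bX)$-projection onto the affine functions. By the symmetry $z\mapsto\ii z$ of the square, $z^2$ is orthogonal to all of them. For $z^3+\frac25\bar z$, the symmetry leaves one inner product to check, namely
\[
\mathbb{E}\big[(z^3+\tfrac25\bar z)z\big]=\big(\tfrac25-\tfrac23\big)+\tfrac25\cdot\tfrac23=0 .
\]
Hence, the limit is the model $\dot z=\lambda z+u$, $\dot w=\mu w$. Its drift has no constant term, so prescribing this property, as in~\cite{BGSW}, leads to the same limit. Thus, $f_d$ converges uniformly on compact sets to
\[
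f_\infty(z,w,u)=\big(e^\lambda z+\tfrac{e^\lambda-1}{\lambda}u,\ e^\mu w\big),
\]
which is not stabilizable since $|e^\mu|>1$.

Choose $w_0\in(0,1)$ with $e^{3j/10}w_0\ne1$ for all $j\in\mathbb{N}$, and set $\bar x_j:=(0,e^{j\mu}w_0)$. These points lie on the coordinate axes and satisfy $\bar x_{j+1}=f(\bar x_j,0)=f_\infty(\bar x_j,0)$. Let $J\ge0$ be minimal with $\bar x_{J+N}\notin\bX$. We claim that, starting from~$\bar x_0$, the closed-loop state at each time $j\le J$ tends to $\bar x_j$ as $d\to\infty$.

Suppose that this holds for some $j<J$. Since $\bar x_j,\ldots,\bar x_{j+N}\in\operatorname{int}\bX$, the zero sequence is feasible for large~$d$. It is the unique minimizer over~$\bU^N$ of the cost of $f_\infty$ at~$\bar x_j$, because the control does not act on~$w$. By uniform convergence of the costs, the optimal controls tend to zero, and the next state tends to~$\bar x_{j+1}$. This proves the claim.
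At time~$J$, the $w$-component predicted $N$ steps ahead tends to $e^{(J+N)\mu}w_0$, uniformly in the controls. For large~$d$, it violates the constraints.
\end{proof}

In particular, the proportional error bound of~\cite[Proposition~5]{BGSW} cannot be made arbitrarily small for this system, however many data are collected. The difficulty disappears if generator invariance is assumed from the outset or, by Corollary~\ref{cor:exact}, if one of our two theorems applies.

\section{Conclusions}
\label{sec:conclusions}

\noindent
For analytic control-affine systems that are accessible at an equilibrium, an analytic dictionary containing the constants and the state is generator invariant as soon as it is invariant at one sufficiently short sampling period. The bound on the period does not involve the nonlinearities. For controllable linearizations, the threshold~\eqref{eq:sharp} is sharp in the sense that none of its three terms can be reduced by a constant factor, and EDMD-based MPC can fail when it is reached. We do not claim that a counterexample exists for every individual spectrum. The optimal dependence on the state dimension in Theorem~\ref{thm:access} and the case of non-analytic data are left open.

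\begin{thebibliography}{99}

\bibitem{AJLMS}
A.~Arapostathis, B.~Jakubczyk, H.-G. Lee, S.~I. Marcus, and E.~D. Sontag.
\newblock The effect of sampling on linear equivalence and feedback linearization.
\newblock {\em Systems \& Control Letters}, 13:373--381, 1989.

\bibitem{BGSW}
L.~Bold, L.~Gr\"une, M.~Schaller, and K.~Worthmann.
\newblock Data-driven {MPC} with stability guarantees using extended dynamic mode decomposition.
\newblock arXiv:2308.00296, version of July 2024.

\bibitem{BMS}
C.~Bruschek, H.~Mourtada, and J.~Schepers.
\newblock Arc spaces and the {R}ogers--{R}amanujan identities.
\newblock {\em The Ramanujan Journal}, 30:9--38, 2013.

\bibitem{dBR}
C.~de~Boor and A.~Ron.
\newblock On multivariate polynomial interpolation.
\newblock {\em Constructive Approximation}, 6:287--302, 1990.

\bibitem{GP}
D.~Goswami and D.~A. Paley.
\newblock Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A {K}oopman spectral approach.
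\newblock {\em IEEE Transactions on Automatic Control}, 67(6):2715--2728, 2022.

\bibitem{HC21}
M.~Haseli and J.~Cort\'es.
\newblock Learning {K}oopman eigenfunctions and invariant subspaces from data: Symmetric subspace decomposition.
\newblock {\em IEEE Transactions on Automatic Control}, 67(7):3442--3457, 2022.

\bibitem{HC23}
M.~Haseli and J.~Cort\'es.
\newblock Modeling nonlinear control systems via {K}oopman control family: Universal forms and subspace invariance proximity.
\newblock arXiv:2307.15368, 2023.

\bibitem{JS}
B.~Jakubczyk and E.~D. Sontag.
\newblock Controllability of nonlinear discrete-time systems: A {L}ie-algebraic approach.
\newblock {\em SIAM Journal on Control and Optimization}, 28(1):1--33, 1990.

\bibitem{KS}
N.~Katayama and Y.~Susuki.
\newblock On {L}ie-algebraic conditions for finite-dimensional {K}oopman bilinear embeddings of control-affine systems.
\newblock arXiv:2611.20438, 2026.

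\bibitem{Levi}
H.~Levi.
\newblock On the structure of differential polynomials and on their theory of ideals.
\newblock {\em Transactions of the American Mathematical Society}, 51:532--568, 1942.

\bibitem{LLZ}
W.~Li, J.~Llibre, and X.~Zhang.
\newblock Extension of {F}loquet's theory to nonlinear periodic differential systems and embedding diffeomorphisms in differential flows.
\newblock {\em American Journal of Mathematics}, 124:107--127, 2002.

\bibitem{MWPNG}
R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto.
\newblock Discounted {MPC} and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality.
\newblock arXiv:2604.08521, 2026.

\bibitem{Nagano}
T.~Nagano.
\newblock Linear differential systems with singularities and an application to transitive {L}ie algebras.
\newblock {\em Journal of the Mathematical Society of Japan}, 18:398--404, 1966.

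\bibitem{POR}
S.~Peitz, S.~E. Otto, and C.~W. Rowley.
\newblock Data-driven model predictive control using interpolated {K}oopman generators.
\newblock {\em SIAM Journal on Applied Dynamical Systems}, 19(3):2162--2193, 2020.

\bibitem{SWSBM}
I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold, and L.~Magni.
\newblock Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the {K}oopman framework.
\newblock arXiv:2505.05951, 2025.

\bibitem{WKR}
M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley.
\newblock A data-driven approximation of the {K}oopman operator: Extending dynamic mode decomposition.
\newblock {\em Journal of Nonlinear Science}, 25:1307--1346, 2015.

\bibitem{ZYMGY}
Z.~Zeng, Z.~Yue, A.~Mauroy, J.~Gon\c{c}alves, and Y.~Yuan.
\newblock A sampling theorem for exact identification of continuous-time nonlinear dynamical systems.
\newblock arXiv:2204.14021, 2022.

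\bibitem{Zhang}
X.~Zhang.
\newblock The embedding flows of {$C^\infty$} hyperbolic diffeomorphisms.
\newblock arXiv:1407.7949.

\end{thebibliography}

\end{document}
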